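\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Limits of Trace-Based Tail Bounds for Indefinite Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gallagher, Aslett, Steinsaltz and Christ bound the tails of $Q_f=X^\top f(M)X$, $X\sim N(\mu,I)$, using traces of order at most two. We determine how accurate any upper tail bound can be if it may use $\tr M^j$ and $\mu^\top M^j\mu$ for all $j\le k$, together with both extreme eigenvalues. Accuracy is measured in the worst case over dimensions, means and symmetric $M$ with spectrum in $[-1,1]$. Let $f$ be an increasing polynomial with a zero of order $m$ at the origin, and consider p-values down to $k^{-\theta mk}$ as $k\to\infty$. There are two transitions. For $0<\theta<1/2$ the best bound has relative error $\exp(-k^{1-2\theta+o(1)})$. For $1/2<\theta<1$ it is too large by a factor $\exp(k^{2\theta-1+o(1)})$. For $\theta>1$ no bound is within any finite factor of the truth. Even powers have no transition on this scale, and for a continuous non-polynomial $f$ no number of traces gives a finite factor.
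\end{abstract}

\begin{keyword}
quadratic form \sep tail bound \sep matrix function \sep trace \sep lower bound \sep Chebyshev polynomial
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}

Let $M$ be a real symmetric $n\times n$ matrix with eigenvalues $\eta_i$, let $X\sim N(\mu,I)$, and put
\[
Q_f=X^\top f(M)X\sim\sum_{i=1}^n f(\eta_i)(Z_i+\delta_i)^2 .
\]
Here the $Z_i$ are independent standard normal variables and the $\delta_i$ are the coordinates of $\mu$ in an eigenbasis. We ask how closely the tail of $Q_f$ can be bounded from traces of powers of $M$. The question comes from large screening problems, where very small p-values have to be certified and diagonalising every matrix costs too much. Sharpening a result of Christ \cite{christ}, Gallagher, Aslett, Steinsaltz and Christ gave a bound for a class of monotonic $f$. For powers it reads as follows.

\begin{thm}[Corollaries 4 and 5 in \cite{gasc}]\label{T:old}
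Let $f(x)=x^p$ for a positive integer $p$, and let $c=f'(0)$ and $L=\max_i|\eta_i|>0$. Write $\mathcal L_1(x)=-\frac12\log(1-2x)$ and $\mathcal L_2(x)=x/(1-2x)$. For $0<t<1/(2L^p)$,
\begin{multline*}
\log\PR(Q_f>q)\le -tq+ct(\tr M+\mu^\top M\mu)\\
+\frac{\mathcal L_1(tL^p)-ctL}{L^2}\,\tr M^2+\frac{\mathcal L_2(tL^p)-ctL}{L^2}\,\mu^\top M^2\mu .
\end{multline*}
\end{thm}

The proof majorises each term of the cumulant generating function (cgf) by a quadratic in $\eta_i$. Its authors mention majorants of higher degree, which would use more traces. They observe that their gain is smaller for odd $f$ than for even $f$, and propose using the two extreme eigenvalues separately. They also propose an extension to functions such as $\exp(x)$. We find the limit of all these improvements, whether or not the resulting bound is of Chernoff type.

Much is known about bounds that use a fixed, small number of statistics. Sz\'ekely and Bakirov \cite{sb} found extremal tails for semidefinite forms of given trace. Hallman \cite{hallman} found extremal spectra for sufficiently remote tails, given the Frobenius and operator norms. Moshksar \cite{moshksar} gave bounds involving higher Schatten norms, and Sk\'orski \cite{skorski} obtained sharp Hanson--Wright parameters for strictly sub-Gaussian vectors. Moment-matching approximations are compared numerically in \cite{cl,zsw}. The closest work in spirit asks what the first $k$ traces reveal about the spectral distribution \cite{kv}, about positivity \cite{cfn}, or about the log-determinant \cite{sao}. We know of no published result that determines the relative accuracy with which $k$ traces fix a tail probability of an indefinite form, or of a form in $f(M)$.

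The obstruction we find is caused by negative eigenvalues. Suppose that $f(x)$ behaves like $x^m$ near zero, with $m$ odd. A negative eigenvalue $R$ times the size of the largest positive one reduces an upper tail probability by only about $R^{-m/2}$, but it absorbs the information in one trace. When $k$ of them are suitably placed, the probability falls by about $R^{-mk/2}$, and the top of the spectrum is visible only to relative precision $R/k^2$. This begins to affect the p-value at $R\approx k$, and hides the positive spectrum entirely at $R\approx k^2$. We prove that no other configuration is essentially worse.

Several ingredients are classical. Chebyshev polynomials are a standard source of spectra with matching moments; see \cite{kv}. Multiplying a Chebyshev polynomial by factors that remove outliers is familiar from the analysis of conjugate gradients \cite{al}. We choose these factors by a sign-change argument of Chebyshev--Markov type \cite{ks}, applied to Krein's spectral shift function. The sharp constants come from the fact that this function takes integer values.

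Section 2 states the results and Section 3 gives small examples. Section 4 discusses what remains open, and Section 5 contains the proofs.

\section{Main Results}

We normalise the domain of $f$ to be $[-1,1]$, and $M$ ranges over symmetric matrices of all dimensions with spectrum in this interval. The \emph{data of order $k$} are
\[
\min_i\eta_i,\qquad \max_i\eta_i,\qquad \tr M^j,\quad \mu^\top M^j\mu\qquad(0\le j\le k).
\]
Theorem \ref{T:old} uses part of the data of order two. Let $\Delta_f(k,u)$ be the least $\Delta\ge0$ for which some function $U$ of $q$ and the data of order $k$ satisfies
\[
\PR(Q_f>q)\le U\le\max\bigl\{\e^{-u},\ \e^{\Delta}\,\PR(Q_f>q)\bigr\}\qquad\text{for all }M,\mu,q.
\]
If there is no such $\Delta$, put $\Delta_f(k,u)=\infty$. Thus $\e^{\Delta_f(k,u)}$ is the factor lost by the best valid bound, when we do not ask it to go below $\e^{-u}$.

The smallest valid $U$ is the supremum of the tail probability over all forms with the given data. Therefore
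\begin{equation}\label{E:Delta}
\Delta_f(k,u)=\sup\Bigl\{\log\frac{P_A(q)}{P_B(q)}:\ P_A(q)>\e^{-u}\Bigr\},
\end{equation}
where $(A,\mu)$ and $(B,\nu)$ have the same data of order $k$, and $P_A(q)$ and $P_B(q)$ are the corresponding values of $\PR(Q_f>q)$. This quantity is non-increasing in $k$ and non-decreasing in $u$.

Our main constructions rest on the following lemma. It says that $k$ additional eigenvalues can conceal a discrepancy between two spectra near the end of an interval.

\begin{lem}\label{L:hide}
There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge1$, and let $(\alpha_i)$ and $(\beta_i)$ be real lists of equal length whose entries have modulus less than $1/(2k^2)$. Suppose that
\[
\Bigl|\prod_i\frac{\zeta-\alpha_i}{\zeta-\beta_i}-1\Bigr|\le\kappa\le\frac{c_0}{k^2}\qquad\text{for all complex }\zeta\text{ with }|\zeta|\ge\frac1{2k^2}.
\]
Put $x_j=\cos((j-\frac12)\pi/k)-1$ for $1\le j\le k$. Then there are $x_j'\in(-2,0)$ with $|x_j'-x_j|\le C_0k\kappa$ such that the lists $(\alpha,x)$ and $(\beta,x')$ have the same first $k$ power sums.
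\end{lem}

\begin{thm}\label{T:main}
Let $f$ be a polynomial that is strictly increasing on $[-1,1]$ and has a zero of order $m\ge1$ at the origin. For fixed $\theta$, as $k\to\infty$,
\[
\Delta_f(k,\theta mk\log k)=
\begin{cases}
\exp\bigl(-k^{1-2\theta+o(1)}\bigr), & 0<\theta<1/2,\\[2pt]
k^{2\theta-1+o(1)}, & 1/2<\theta<1,\\[2pt]
\infty\quad\text{for all large }k, & \theta>1.
\end{cases}
\]
The lower bounds hold already for $\mu=0$. The upper bounds do not use the extreme eigenvalues.
\end{thm}

Replacing $f(x)$ by $-f(-x)$ and $M$ by $-M$ gives the same result for lower tails. The next theorem treats non-polynomial functions and even powers.

\begin{thm}\label{T:other}
\textup{(a)} If $f$ is continuous on $[-1,1]$ and is not a polynomial of degree at most $k$, then $\Delta_f(k,u)=\infty$ for every $u>0$.

\textup{(b)} If $f$ is a non-zero polynomial with $f(0)=0$ and $f\ge0$ on $[-1,1]$, then $\Delta_f(k,\theta k\log k)\le\exp(-k^{1-o(1)})$ as $k\to\infty$, for every fixed $\theta>0$.
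\end{thm}

These results give the number of traces needed at significance level $\e^{-u}$.

\begin{cor}\label{C:count}
Let $f$ be as in Theorem \ref{T:main}, fix $\Delta>0$, and let $u\to\infty$. The least $k$ with $\Delta_f(k,u)\le\Delta$ and the least $k$ with $\Delta_f(k,u)<\infty$ are, respectively,
\[
\Bigl(\frac2m+o(1)\Bigr)\frac{u}{\log u}\qquad\text{and}\qquad\Bigl(\frac1m+o(1)\Bigr)\frac{u}{\log u}.
\]
\end{cor}
\noindent\textit{Proof:} If $k=\lceil cu/\log u\rceil$, then $u/(mk\log k)\to1/(cm)$. Apply Theorem \ref{T:main} with $\theta$ slightly above or below this limit, and use monotonicity in $k$ and $u$. \qed

\begin{cor}\label{C:powers}
Fix a positive integer $p$ and let $u\to\infty$. The order of data needed to bound the upper tail of $X^\top M^pX$ within a factor of two, down to level $\e^{-u}$, is $(2/p+o(1))\,u/\log u$ if $p$ is odd, and $o(u/\log u)$ if $p$ is even.
\end{cor}
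\noindent\textit{Proof:} For odd $p$ take $m=p$ in Corollary \ref{C:count}. For even $p$, Theorem \ref{T:other}(b) shows that $k=\lceil cu/\log u\rceil$ eventually suffices for every $c>0$. \qed

\section{Examples}

The last regime of Theorem \ref{T:main} has a simple analogue at $k=2$, for $f(x)=x$ and $\mu=0$. For an integer $j\ge1$ consider two matrices of dimension $j^2+2$. The first is
\[
B=\mathrm{diag}(-1,-1,1/j,0,\dots,0).
\]
The second, $A$, has the eigenvalue $-1$ once, the eigenvalue $1/j$ with multiplicity $1+j(j-1)/2$, and the eigenvalue $-1/j$ with multiplicity $j(j+1)/2$. Both have trace $-2+1/j$, squared Frobenius norm $2+1/j^2$, and extreme eigenvalues $-1$ and $1/j$. At $q=j^{-1/2}$ we have $P_B(q)\le\PR(Z_1^2>\sqrt j)\to0$. On the other hand, by the central limit theorem,
\[
P_A(q)\to\PR\bigl(\sqrt2Z_2>1+Z_1^2\bigr)\ge\PR(|Z_1|\le1)\,\PR(Z_2>\sqrt2)>0.05 .
\]
So, for large $j$, no valid bound from these data declares the observation $q$ significant for $B$ at the $5\%$ level, although its true p-value is as small as we please.

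For Theorem \ref{T:other}(a), take the list $(1,-1,1,-\frac13,-\frac13,-\frac13)$ and its negative. They have the same data of order two. Their sums of $\exp(\eta_i)$ differ by $(2\sinh\frac13)^3$, and their sums of $\eta_i^3$ differ by $16/9$. After many repetitions of the lists, the two laws of $Q_f$ are nearly disjoint for either function.

Finally, take $f(x)=x$ and large $k$. At level $k^{-k/4}$ the best bound has relative error $\exp(-k^{1/2+o(1)})$. At level $k^{-3k/4}$, which is only the cube of the first, every valid bound is too large by a factor of at least $\exp(k^{1/2-o(1)})$ for some matrix.

\section{Conclusions}

The contrast between even and odd functions seen numerically in \cite{gasc} has a counterpart that no choice of majorant removes. Odd powers need more traces than even powers, by an unbounded factor, even when both extreme eigenvalues are supplied. Among odd powers the ordering is the reverse of the one seen with two traces. At sufficiently small levels a higher power needs fewer traces, because it makes large negative eigenvalues more costly in probability. An extension to $\exp(x)$ can be valid, but it cannot have a dimension-free guarantee of relative accuracy.

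These are worst-case statements, and the refinements proposed in \cite{gasc} may still help greatly for particular matrices. Our $o(1)$ terms decay slowly, and we have not resolved the windows around $\theta=1/2$ and $\theta=1$. We also leave open whether a bound with the optimal accuracy can be computed efficiently.

\section{Proofs of Main Results}

Constants $c,C>0$ may depend on $f$ and on parameters described as fixed. They never depend on the matrices, their dimension or the means, and the same applies to $O(\cdot)$ and $o(\cdot)$. Except in Lemma \ref{L:hide} and Theorem \ref{T:other}(a), $k$ is large.

Let $a_i$ and $b_i$ be the eigenvalues of $A$ and $B$, and let $\delta_i$ be the coordinates of $\mu$ in an eigenbasis of $A$. Put $t_A=1/\max\{0,\max_if(a_i)\}\in(0,\infty]$. For $0\le\re z<t_A$ we use the cgf in the form
\[
K_A(z)=\log\E\,\e^{zQ_f/2}=\frac12\sum_i\Bigl(-\log(1-zf(a_i))+\delta_i^2\frac{zf(a_i)}{1-zf(a_i)}\Bigr).
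\]
For $0\le t<t_A$, with $x_i=tf(a_i)$ and $h(x)=x/(1-x)+\log(1-x)$, define
\[
I_A(t)=tK_A'(t)-K_A(t)=\frac12\sum_i\Bigl(h(x_i)+\frac{\delta_i^2x_i^2}{(1-x_i)^2}\Bigr).
\]
The function $I_A$ is non-decreasing, and $(K_A(t)/t)'=I_A(t)/t^2$. The same notation applies to $B$. Since $h=v-1-\log v$ with $v=1/(1-x)$, we have
\begin{equation}\label{E:h}
\begin{aligned}
\frac{x^2}{2(1-x)}&\le h(x)\le\frac1{1-x} &&(0\le x<1),\\
\max\Bigl\{\frac{x^2}{2(1-x)^2},\ \log(1-x)-1\Bigr\}&\le h(x)\le\log(1-x) &&(x\le0).
\end{aligned}
\end{equation}
Hence, for $0<\eps\le1/2$ and $\Lambda>\e$,
\begin{equation}\label{E:counts}
\begin{gathered}
\sum_i(1+\delta_i^2)\min\{1,x_i^2\}\le16I_A(t),\\
\#\{i:x_i>1-\eps\}\le16\eps I_A(t),\qquad
\#\{i:x_i<-\Lambda\}\le\frac{2I_A(t)}{\log\Lambda-1}.
\end{gathered}
\end{equation}

We write $T_d$ for the Chebyshev polynomial, so that $T_d(\cosh z)=\cosh dz$. For $x\ge0$ this gives $1\le T_d(1+x)\le\cosh(d\sqrt{2x})$. For fixed $\gamma>0$ and sufficiently small complex $x$ it gives
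\begin{equation}\label{E:cheb}
|T_d(1+x)|\ge\sinh\bigl(cd\sqrt{|x|}\bigr)\qquad\text{if }|\arg x|\le\pi-\gamma .
\end{equation}
All roots of $T_d\pm1$ lie in $[-1,1]$. Roots are always listed with multiplicity.

\medskip\noindent\textbf{Proof of Lemma \ref{L:hide}}

\noindent Let $\rho(\zeta)=\prod_i(\zeta-\alpha_i)/(\zeta-\beta_i)$, and let $T(\zeta)=T_k(1+\zeta)$, whose roots are the $x_j$. Let $S$ be the polynomial part of the Laurent expansion of $T\rho$ at infinity. It has degree $k$.

The ellipse $\zeta=\cosh(1/k+\ii\vartheta)-1$ is at distance $\cosh(1/k)-1\ge1/(2k^2)$ from $[-2,0]$. It therefore encloses the poles of $\rho$, and on it $|\rho-1|\le\kappa$ and $|T|\le\cosh1$. Integrating over this ellipse, we find for $x\in[-2,0]$ that
\[
|S(x)-T(x)|=\Bigl|\frac1{2\pi\ii}\oint\frac{T(\zeta)(\rho(\zeta)-1)}{\zeta-x}\,d\zeta\Bigr|\le Ck^2\kappa\le\frac12,
\]
provided $c_0$ is small. Now $T$ alternates between $\pm1$ at the points $\cos(j\pi/k)-1$. So $S$ has roots $x_j'=\cos\vartheta_j-1$ with $(j-1)\pi<k\vartheta_j<j\pi$. From $|\cos k\vartheta_j|\le Ck^2\kappa$ we get $|x_j'-x_j|\le C_0k\kappa$.

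Finally, $T\rho/S=1+O(\zeta^{-k-1})$ at infinity. The coefficient of $\zeta^{-j}$ in the logarithm of this function is $-1/j$ times the difference of the $j$th power sums of the two lists. \qed

\medskip
The next lemma turns a gap between cgfs into a gap between tails.

\begin{lem}\label{L:gap}
Let $(A,\mu)$ and $(B,\nu)$ have the same data of order $k$, with $f(A)\ne0$. If $0<t<t'<\min\{t_A,t_B\}$ and $I_A(t')<u$, then
\[
\Delta_f(k,u)\ge K_A(t)-K_B(t)+\log\bigl(1-\e^{-(u-I_A(t'))(1-t/t')}\bigr).
\]
\end{lem}
\noindent\textit{Proof:} Choose $q_0$ with $P_A(q_0)=\e^{-u}$, and write
\[
\e^{K_A(t)}=\int_{-\infty}^\infty\frac t2\,\e^{tq/2}P_A(q)\,dq .
\]
By \eqref{E:Delta}, the part with $q<q_0$ is at most $\e^{\Delta_f(k,u)+K_B(t)}$. By H\"older's inequality the rest is at most
\[
\E\bigl[\e^{tQ_f/2};\,Q_f>q_0\bigr]\le\exp\bigl(tK_A(t')/t'-u(1-t/t')\bigr).
\]
Integrating $(K_A(s)/s)'\le I_A(t')/s^2$ over $[t,t']$ gives $tK_A(t')/t'\le K_A(t)+I_A(t')(1-t/t')$. The claim follows on rearranging. \qed

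\medskip\noindent\textbf{Proof of Theorem \ref{T:main}: lower bounds}

\noindent Write $f(x)=x^mg(x)$. Then $m$ is odd and $g>0$ on $[-1,1]$. Take $\mu=\nu=0$. If two real lists with the same data are multiplied by $\lambda\downarrow0$, they enter $[-1,1]$ and still have the same data. Moreover $Q_f/(g(0)\lambda^m)$ converges to the form built from $x^m$ and the original list, whose law is continuous. By \eqref{E:Delta}, it therefore suffices to treat $f(x)=x^m$ with unrestricted real spectra.

In the first two regimes we fix $\theta'<\theta$ in the same open interval as $\theta$, and put $R=k^{2\theta'}$. Our lists will lie in $[1-R,1]$, and we append both endpoints to each so that their extremes agree. They will have at most $k+2$ negative entries. For a small $\eps>0$, put $t=(1+2\eps)^{-m}$ and $t'=(1+\eps)^{-m}$, so that $1-t/t'\ge c\eps$. Factorising $1-ty^m$ gives
\begin{equation}\label{E:roots}
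2\bigl(K_A(t)-K_B(t)\bigr)=\sum_{\zeta^m=1/t}\log\Bigl|\prod_i\frac{\zeta-b_i}{\zeta-a_i}\Bigr|,
\end{equation}
and \eqref{E:h} gives
\begin{equation}\label{E:cost}
I_A(t')\le\frac{k+2}2\log(1+R^m)+\sum_i\frac1{\eps+1-a_i}.
\end{equation}
We shall check that the last sum is $O(k)$. With $u=\theta mk\log k$, it follows that $u-I_A(t')\ge ck\log k$, and so Lemma \ref{L:gap} yields
\begin{equation}\label{E:lower}
\Delta_f(k,u)\ge K_A(t)-K_B(t)+\log\bigl(1-\e^{-c\eps k\log k}\bigr).
\end{equation}

\emph{The case $0<\theta<1/2$.} Let $T(y)=T_{k+1}(1+2(y-1)/R)$. Take $a$ and $b$ to be the roots of $T-1$ and $T+1$. These polynomials differ by a constant, so the first $k$ power sums agree. Put $\eps=1/R$. The roots of $T-1$ are $1-R\sin^2(\pi j/(k+1))$ for $0\le j\le k$. Hence the sum in \eqref{E:cost} is $O(1/\eps+k/\sqrt{\eps R})=O(k)$.

The terms of \eqref{E:roots} are $\log|(T(\zeta)+1)/(T(\zeta)-1)|$. At the real root we have $1<T(\zeta)\le\e^{Ck/R}$, so this term is at least $2\e^{-Ck/R}$. The other roots stay away from the real axis, and by \eqref{E:cheb} their terms are $O(\e^{-ck/\sqrt R})$. Both these terms and the logarithm in \eqref{E:lower} are negligible in comparison. Thus $\Delta_f(k,u)\ge\frac12\exp(-Ck^{1-2\theta'})$. Let $\theta'\uparrow\theta$.

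\emph{The case $1/2<\theta<1$.} Put
\[
r=\lceil10\log k\rceil,\qquad \ell=\frac1{8k^2},\qquad \eps=\frac{R\ell}{r^2},\qquad N=\Bigl\lfloor\frac{k\eps}r\Bigr\rfloor=k^{2\theta'-1+o(1)} .
\]
Let $\alpha$ and $\beta$ consist of $N$ copies of the roots of $T_r(1+2x/\ell)-1$ and of $T_r(1+2x/\ell)+1$, respectively. For $|x|\ge4\ell$ we have $|T_r(1+2x/\ell)|\ge6^r$. So Lemma \ref{L:hide} applies with $\kappa=k^{-10}$. Let $a$ and $b$ be the images of the resulting lists under $x\mapsto1+Rx/2$. An affine map preserves equality of the first $k$ power sums. The sum in \eqref{E:cost} is at most
\[
\frac{Nr+2}{\eps}+C\sum_{j=1}^k\frac{k^2}{Rj^2}=O(k).
\]

At the real root in \eqref{E:roots}, the entries coming from $\alpha$ and $\beta$ contribute
\[
N\log\frac{T_r(1+8/r^2)+1}{T_r(1+8/r^2)-1}\ge\frac{2N}{\cosh4}.
\]
The other roots correspond to $|x|\ge c/R\ge4\ell$, so there these entries contribute $O(k^{-10})$. The $k$ pairs of added entries differ by $O(Rk^{-9})$ and are at distance at least $\eps$ from every root. They contribute $O(Rk^{-8}/\eps)=o(1)$. Since $\eps k\to\infty$, \eqref{E:lower} gives $\Delta_f(k,u)\ge cN$. Let $\theta'\uparrow\theta$.

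\emph{The case $\theta>1$.} We apply Lemma \ref{L:hide} twice. Let $r=\lceil10\log k\rceil$ and $\tau=c_1r^{-2m-2}$, where $c_1$ is a small constant. For an integer $n_0$, which will tend to infinity with $k$ fixed, define $s>0$ by $m2^{1-m}n_0s^m=\tau$. Let $\alpha$ consist of $n_0$ copies of the roots of $T_m(x/s)-1$. Then $\beta=-\alpha$ consists of $n_0$ copies of the roots of $T_m(x/s)+1$. Newton's identities give $\sum_i\alpha_i^m=\tau=-\sum_i\beta_i^m$, and clearly $\sum_i\alpha_i^{2m}\to0$. Also
\[
\prod_i\frac{\zeta-\alpha_i}{\zeta-\beta_i}=\Bigl(\frac{T_m(\zeta/s)-1}{T_m(\zeta/s)+1}\Bigr)^{n_0}\longrightarrow\exp\Bigl(-\frac{2\tau}{m\zeta^m}\Bigr)
\]
uniformly on $|\zeta|\ge1/(2r^2)$. For small $c_1$ and large $n_0$, Lemma \ref{L:hide} applies with $r$ in place of $k$. It gives lists $\alpha'$ and $\beta'$ in $[-2,s]$ with the same first $r$ power sums.

The function $\prod_i(\zeta-\alpha_i')/(\zeta-\beta_i')-1$ vanishes to order at least $r+1$ at infinity. On $|\zeta|=3$ it is bounded by a constant, because the added entries differ by at most $C_0c_0$ in total. By the maximum principle it is at most $C3^{-r}$ in modulus for $|\zeta|\ge9$. Multiply both lists by $\ell=1/(18k^2)$ and repeat them $N=\lfloor k/r\rfloor$ times. Lemma \ref{L:hide} now applies with $\kappa=k^{-9}$. Append $-2$ and $\ell s$ to both of the resulting lists. This gives $a$ and $b$ with the same data of order $k$.

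Let $n_0\to\infty$. The entries that come from $\alpha$ and $\beta$, together with $\ell s$, contribute $N\ell^m\tau$ and $-N\ell^m\tau$ to the respective forms, up to errors tending to zero in probability. All other entries are negative, so $P_B(0)\to0$. The other entries of $a$ are $Nr$ numbers in $[-2\ell,0]$ and $k+1$ numbers in $[-2,0]$. For $0<x\le d$ we have $\PR(\chi^2_d\le x)\ge\PR(Z_1^2\le x/d)^d\ge(cx/d)^{d/2}$. Therefore
\begin{align*}
\liminf_{n_0\to\infty}P_A(0)&\ge\PR\bigl(2^m\chi^2_{Nr}\le N\tau/3\bigr)\,\PR\bigl(2^m\chi^2_{k+1}\le N\ell^m\tau/3\bigr)\\
&\ge\exp(-mk\log k-Ck\log\log k).
\end{align*}
For large $k$ this exceeds $\exp(-\theta mk\log k)$, and \eqref{E:Delta} is infinite. \qed

\medskip
For the upper bounds we compare log-determinants and resolvents. With principal logarithms, put
\begin{align*}
\Gamma(\zeta)&=\sum_i\log(1-b_i/\zeta)-\sum_i\log(1-a_i/\zeta),\\
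F(\zeta)&=\mu^\top(\zeta-A)^{-1}\mu-\nu^\top(\zeta-B)^{-1}\nu .
\end{align*}
From now on we assume only that
\begin{equation}\label{E:match}
\tr A^j=\tr B^j,\qquad \mu^\top A^j\mu=\nu^\top B^j\nu\qquad(0\le j\le k).
\end{equation}
In the next lemma the spectra need not lie in $[-1,1]$. Its two essential features are that no further condition is placed on $B$, and that each remote eigenvalue of $A$ costs only one trace.

\begin{lem}\label{L:res}
Fix an integer $m\ge1$ and $\gamma\in(0,1)$. Let $w>0$, $0<\eps\le1/2$ and $\log k\le R\le k^2$, and suppose that $H=k\sqrt{\eps/R}\ge\log^4k$. Assume \eqref{E:match} and the following.
\begin{enumerate}
\item[(i)] $\gamma w\le|\zeta|\le w/\gamma$ and $|\im\zeta|\ge\gamma|\zeta-w|$.
\item[(ii)] $\sum_i(1+\delta_i^2)\min\{1,(a_i/w)^{2m}\}\le k^2$.
\item[(iii)] At most $(1-\gamma)k$ of the $a_i$ lie below $-Rw$, at most $2k/\log k$ lie below $-k^{\log k}w$, and at most $H/\log^3k$ lie above $(1-\eps)w$.
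\item[(iv)] Either $|\im\zeta|\ge\gamma w$, or $\max_ia_i\le(1-k^{-3})w$.
\end{enumerate}
Then $|\Gamma(\zeta)|+w|F(\zeta)|\le\e^{-cH}$. Under the second alternative in \textup{(iv)} we also have $\max_ib_i<w$.
\end{lem}
\noindent\textit{Proof:} Rescale so that $w=1$, and put $J=[-R,1-\eps]$. For $y\ne0$ let $n_a(y)=\#\{i:a_i/y>1\}$, and let $\xi=n_b-n_a$. For smooth $G$,
\begin{equation}\label{E:shift}
\sum_iG(b_i)-\sum_iG(a_i)=\int\sgn(y)\,\xi(y)\,G'(y)\,dy .
\end{equation}
In particular $\sgn(y)\xi(y)$ is orthogonal to all polynomials of degree less than $k$.

\emph{Step 1: sign changes.} Move outwards from an endpoint of $J$. The integer-valued step function $\xi$ eventually vanishes, and each unit by which it rises requires passing an eigenvalue of $A$. Group the intervals on which $\xi<0$ into blocks, two intervals being in the same block if $\xi\le0$ between them. Mark both ends of every block, except that we omit the outer end of the last block if no positive value follows it. A block with two marks is followed by a rise from at most $-1$ to at least $1$. A block with one mark is followed by a rise to $0$. So on each side of $J$ the number of marks is at most the number of eigenvalues of $A$ on that side. Define
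\[
\Pi(y)=\prod_{\text{marks }p\le-R}\frac{y-p}{1-p}\ \prod_{\text{marks }p\ge1-\eps}\Bigl(1-\frac yp\Bigr).
\]
Then $\Pi\ge0$ on $J$, and $\xi\Pi\ge0$ almost everywhere outside $J$. The positive marks lie in $[1-\eps,\max_ia_i]$, and there are at most $H/\log^3k$ of them. On $J$ each factor of the first product is at most $1$, and each factor of the second is at most $1+2R$. Thus $\max_J\Pi\le\e^{o(H)}$.

\emph{Step 2: a test polynomial.} With $d=\lfloor\gamma k/8\rfloor$, put
\[
W(y)=y^{2m-1}\,\Pi(y)\,T_d\Bigl(1+\frac{2(y-1+\eps)}{R+1-\eps}\Bigr)^2 .
\]
By (iii), $\deg W<(1-\gamma/2)k$. So $\sgn(y)\xi(y)W(y)$ has integral zero. It is non-negative outside $J$, and at least $-n_a(y)|W(y)|$ on $J$. By (ii),
\begin{equation}\label{E:L1}
\int|\xi W|\le2\int_Jn_a|W|\le2R^{2m}k^2\max_J\Pi\le\e^{o(H)} .
\end{equation}

We next bound $W(\zeta)$ from below. Condition (i) gives $|\zeta-y|\ge\gamma|1-y|$ for all real $y$. It also gives $|\arg(\zeta-1+\eps)|\le\pi-\gamma$ and $|\zeta-1+\eps|\ge\gamma\max\{\eps,|\zeta-1|\}$. By \eqref{E:cheb}, the Chebyshev factor of $W(\zeta)$ has modulus at least
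\[
\exp\Bigl(ck\sqrt{(\eps+|\zeta-1|)/R}\Bigr).
\]
The negative marks contribute at least $\exp(-2k|\zeta-1|/R)$. This loss is negligible in comparison, because $|\zeta-1|/R\to0$. By (iv),
\begin{equation}\label{E:pos}
|1-\zeta/p|\ge k^{-4}\qquad\text{for }1/2\le p\le\max_ia_i,
\end{equation}
so the positive marks contribute at least $\e^{-o(H)}$. Altogether $|W(\zeta)|\ge\e^{cH}$.

Suppose the second alternative in (iv) holds. Since $\eps\ge k^{-2}$, the same estimates give $|W|\ge\e^{cH}$ on $[1-k^{-3}/2,\,1-k^{-3}/4]$. If some $b_i$ exceeded $1-k^{-3}/4$, we would have $\xi\ge1$ on that interval, contradicting \eqref{E:L1}. Hence $\max_ib_i\le1-k^{-3}/4$.

Under either alternative, then, $|\zeta-y|\ge ck^{-3}$ on the convex hull of $0$ and the two spectra. Now $(W(\zeta)-W(y))/(\zeta-y)$ is a polynomial in $y$ of degree less than $\deg W$. So \eqref{E:shift} and \eqref{E:L1} give
\begin{equation}\label{E:Gamma}
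|\Gamma(\zeta)|=\frac1{|W(\zeta)|}\Bigl|\int\frac{\sgn(y)\xi(y)W(y)}{\zeta-y}\,dy\Bigr|\le\e^{-cH}.
\end{equation}

\emph{Step 3: the means.} Put $\Lambda=k^{\log k}$ and
\[
\Omega(y)=y^m\prod_{i:\ a_i\notin[-\Lambda,1-\eps]}(1-y/a_i),\qquad v=\Omega(A)\mu,\qquad v'=\Omega(B)\nu .
\]
By (iii), $\deg\Omega=o(k)$. We have $v^\top A^jv=v'^\top B^jv'$ for $0\le j\le k-2\deg\Omega$. On expanding powers we see that, for every $\tau>0$, the matrices $A-\tau vv^\top$ and $B-\tau v'v'^\top$ have equal traces up to order $k-2\deg\Omega$.

By interlacing, this perturbation does not increase $\max_ia_i$, does not increase $n_a$ on the positive axis, and increases $n_a$ by at most one on the negative axis. Steps 1 and 2 are unaffected by such a change, and they used traces only up to order $\deg W+1$. So \eqref{E:Gamma} holds for the perturbed pair too, uniformly in $\tau$.

Put $G_A=v^\top(\zeta-A)^{-1}v$ and $G_B=v'^\top(\zeta-B)^{-1}v'$. Since $\det(\zeta-A+\tau vv^\top)=(1+\tau G_A)\det(\zeta-A)$, and likewise for $B$, we obtain
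\[
\frac{1+\tau G_B}{1+\tau G_A}=1+O(\e^{-cH}).
\]
Letting $\tau\to\infty$ gives $|G_A-G_B|\le C\e^{-cH}|G_A|$. Also $G_A-G_B=\Omega(\zeta)^2F(\zeta)$ by \eqref{E:match}, because $(\Omega(y)^2-\Omega(\zeta)^2)/(\zeta-y)$ is a polynomial in $y$ of degree less than $k$.

It remains to estimate $\Omega$. On $[-\Lambda,1-\eps]$, its factors with $a_i<-\Lambda$ lie in $[0,1+1/\Lambda]$. The at most $H/\log^3k$ factors with $a_i>1-\eps$ lie in $[0,1+2\Lambda]$. Therefore $\Omega(a_i)^2\le\e^{o(H)}\min\{1,a_i^{2m}\}$ for all $i$, and (ii) gives $|G_A|\le\e^{o(H)}$. By \eqref{E:pos}, $|\Omega(\zeta)|\ge\e^{-o(H)}$. Hence $|F(\zeta)|\le\e^{-cH}$. \qed

\medskip
The remaining lemmas apply in either of two settings, with $\theta$ and $\theta'$ fixed and $R=k^{2\theta'}$.
\begin{itemize}
\item $f$ is as in Theorem \ref{T:main}, $u=\theta mk\log k$, and $0<\theta<\theta'<1$.
\item $f$ is as in Theorem \ref{T:other}(b), $u=\theta k\log k$ with $\theta>0$, and $0<\theta'<1$.
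\end{itemize}
The spectra of $A$ and $B$ lie in $[-1,1]$, and \eqref{E:match} holds. It follows that \eqref{E:match} also holds for $f(A)$ and $f(B)$, with $k'=\lfloor k/\deg f\rfloor$ in place of $k$.

\begin{lem}\label{L:cgf}
Suppose that $0<t<t_A$, $I_A(t)\le u+1$ and $0<s\le4t$. Let $0<\eps\le1/2$ satisfy $H=k\sqrt{\eps/R}\ge\log^5k$. Suppose that $sf(a_i)\le1-k^{-2}$ for all $i$, and that $sf(a_i)>1-\eps$ for at most $H/\log^4k$ indices. Then $s<t_B$, and
\[
|K_A(z)-K_B(z)|\le\e^{-cH}\qquad\text{for }z=s+\ii y,\ |y|\le s .
\]
\end{lem}
\noindent\textit{Proof:} Let $s_0$ be a large constant depending on $f$. Suppose first that $s\le s_0$ or that $f\ge0$. Apply Lemma \ref{L:res} to $f(A)$ and $f(B)$, with order $k'$, exponent $m=1$, $w=1/s$ and $\zeta=1/z$. Condition (i) holds because $|\zeta-w|=|\im\zeta|\,|z|/s$ and $s\le|z|\le\sqrt2s$. Condition (ii) follows from \eqref{E:counts}. No $f(a_i)$ lies below $-Rw$, and the rest of (iii) and the second alternative in (iv) follow from our hypotheses. For this pair $2(K_A(z)-K_B(z))=\Gamma(\zeta)+\zeta F(\zeta)$, which gives the result.

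Now let $f=x^mg$ be as in Theorem \ref{T:main}, and let $s>s_0$. Define $w\in(0,1)$ by $f(w)=1/s$, so that $s|f(x)|\asymp|x/w|^m$ on $[-1,1]$. For large $s_0$ the roots of $f(\zeta)=1/z$ are simple. Exactly $m$ of them are near zero, and the others are near zeros of $g$.

We apply Lemma \ref{L:res} to $A$ and $B$ at each root near zero. There $f=\psi^m$, where $\psi(x)=xg(x)^{1/m}$ is bi-Lipschitz on a complex neighbourhood of zero and commutes with conjugation. The number $\omega=\psi(\zeta)/\psi(w)$ satisfies $\omega^m=s/z$. Hence
\[
\omega=(\cos\vartheta)^{1/m}\e^{\ii(\vartheta+2\pi j)/m}\qquad\text{with }|\vartheta|\le\pi/4,\quad 0\le j<m .
\]
If $j=0$, then $|\omega-1|\le C|\vartheta|\le C|\im\omega|$. If $j\ne0$, then $|\im\omega|\ge c$, because $m$ is odd. In both cases $|\omega|\asymp1$ and $|\omega-1|\le C|\omega-\bar\omega|$. Applying $\psi^{-1}$ gives (i).

Condition (ii) follows from \eqref{E:counts}. If $a_i<-\Lambda w$, then $tf(a_i)<-c\Lambda^m$. For large $\Lambda$, \eqref{E:counts} bounds the number of such $i$ by
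\[
\frac{2(u+1)}{m\log\Lambda-C}.
\]
This is $(\theta/\theta'+o(1))k$ for $\Lambda=R$, and at most $2k/\log k$ for $\Lambda=k^{\log k}$. Since $f$ is increasing and $sf'\le C/w$ on $[0,w]$, our hypotheses give the rest of (iii), with $c\eps$ in place of $\eps$, and the second alternative in (iv). So $\max_ib_i<w$, which means $s<t_B$, and $|\Gamma(\zeta)|+w|F(\zeta)|\le\e^{-cH}$.

The other roots lie outside a fixed ellipse around $[-1,1]$. For such a root, subtract from $\log(1-x/\zeta)$ and from $1/(\zeta-x)$ their Taylor polynomials of degree $2m-1$ at $x=0$, and divide by $x^{2m}$. The results are analytic and uniformly bounded in a smaller ellipse, so their Chebyshev series converge at a uniform geometric rate. Both functions are therefore within $C\e^{-ck}x^{2m}$ of polynomials of degree $k$ on $[-1,1]$. By (ii) we have $\sum_i(1+\delta_i^2)a_i^{2m}\le k^2$, and by \eqref{E:match} the corresponding sum for $B$ is the same. Hence $|\Gamma(\zeta)|+|F(\zeta)|\le\e^{-ck}$ at these roots.

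Factorising $1-zf$ and expanding its reciprocal in partial fractions gives
\[
2\bigl(K_A(z)-K_B(z)\bigr)=\sum_{f(\zeta)=1/z}\Bigl(\Gamma(\zeta)+\frac{f(\zeta)}{f'(\zeta)}F(\zeta)\Bigr).
\]
Here $f/f'$ is $O(w)$ at the roots near zero and $O(1)$ at the others. Since $H\le k$, the proof is complete. \qed

\medskip
To pass from cgfs to probabilities we use three standard facts about a standard Gaussian vector. The $L^1$, $L^2$ and $L^4$ norms of a quadratic polynomial $Y$ are comparable, with absolute constants \cite{bog}. The Poincar\'e inequality $\operatorname{Var}G\le\E|\nabla G|^2$ holds \cite{bog}. Finally, $\PR(|Y|\le x\|Y\|_2)\le C\sqrt x$ for every non-zero quadratic polynomial $Y$ \cite{cw}.

\begin{lem}\label{L:tail}
Suppose that $f(A)\ne0$ and $P_A(q)>0$. Let $t\in[0,t_A)$ maximise $sq/2-K_A(s)$ over $s\ge0$. The maximum is $I=I_A(t)$.

\textup{(a)} We have $c(1+I)^{-4}\e^{-I}\le P_A(q)\le\e^{-I}$.

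\textup{(b)} Suppose that $I\le u$ and $t<t_B$. Suppose also that $|K_A(t+\ii y)-K_B(t+\ii y)|\le\kappa$ for $|y|\le t$, where $\exp(-k/\log^4k)\le\kappa\le1/8$. Then $P_B(q)\ge(1-Ck^5\kappa^{1/3})P_A(q)$.
\end{lem}
\noindent\textit{Proof:} The maximiser exists because $2K_A'$ increases from the mean of $Q_f$ to its essential supremum. Put $Y=(Q_f-q)/2$, and let $\PR_t$ be the law obtained by tilting with $\e^{tY}$. Under $\PR_t$ the vector $X$ is still Gaussian, so $Y$ is a quadratic polynomial in a standard Gaussian vector. It has variance $\sigma^2=K_A''(t)$ and mean $\bar Y\ge0$, with $\bar Y=0$ if $t>0$. We have
\[
P_A(q)=\e^{-I}\,\E_t[\e^{-tY};\,Y>0].
\]

(a) The upper bound is immediate. Comparability of norms and the Paley--Zygmund inequality give $\PR_t(Y-\bar Y>c\sigma)\ge c$ and $\PR_t(Y<\bar Y)\ge c$. This settles the case $t=0$. For $t>0$ and $0<x\le c$, the variable $\min\{1,Y_+/(x\sigma)\}$ therefore has variance at least $c$. Now $|\nabla Y|^2$ is a quadratic polynomial with mean at most $2\sigma^2$. So the Poincar\'e and Cauchy--Schwarz inequalities give
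\[
c\le(x\sigma)^{-2}\,\E_t\bigl[|\nabla Y|^2;\,0<Y<x\sigma\bigr]\le Cx^{-2}\,\PR_t(0<Y<x\sigma)^{1/2}.
\]
By \eqref{E:counts}, $1/(1-x_i)\le C(1+I)$ for $x_i=tf(a_i)$. Together with \eqref{E:h}, this gives
\[
t^2\sigma^2=\sum_i\Bigl(\frac{x_i^2}{2(1-x_i)^2}+\frac{\delta_i^2x_i^2}{(1-x_i)^3}\Bigr)\le C(1+I)^2 .
\]
Taking $x=c/(1+I)$ proves (a).

(b) We first extend the comparison to all $y$. With $\lambda_i=f(a_i)$ and $v_i=1/(1-t\lambda_i)$, let
\[
V(y)=K_A(t)-\re K_A(t+\ii y)=\sum_i\Bigl(\frac14\log(1+y^2\lambda_i^2v_i^2)+\frac{\delta_i^2v_i}2\,\frac{y^2\lambda_i^2v_i^2}{1+y^2\lambda_i^2v_i^2}\Bigr).
\]
This increases to infinity with $|y|$, and the corresponding function for $B$ also increases. Let $y_0$ be the least $y\ge t$ with $V(y)\ge k/\log^4k$.

Suppose that $t<y\le y_0$. Then $y|\lambda_i|v_i\ge\frac12\min\{1,y|\lambda_i|\}$. We have $v_i\ge1/2$ unless $t\lambda_i<-1$, and by \eqref{E:counts} the sum of $\delta_i^2$ over the latter indices is at most $16u$. Hence
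\[
\sum_i\min\{1,y^2\lambda_i^2\}\le\frac{Ck}{\log^4k},\qquad\sum_i\delta_i^2\min\{1,y^2\lambda_i^2\}\le Ck\log k .
\]
So Lemma \ref{L:res} applies to $f(A)$ and $f(B)$, with order $k'$, exponent $m=1$, $w=1/y$, $\zeta=1/(t+\ii y)$, $\eps=1/2$, and $\log k$ in place of $R$. The first alternative in (iv) holds because $|\im\zeta|\ge w/2$. We obtain $|K_A(t+\ii y)-K_B(t+\ii y)|\le\exp(-ck/\sqrt{\log k})\le\kappa$.

By conjugation, the cgfs differ by at most $\kappa$ whenever $|y|\le y_0$. For $|y|>y_0$, monotonicity bounds both $|\e^{K_A(t+\ii y)}|$ and $|\e^{K_B(t+\ii y)}|$ by $C\kappa\,\e^{K_A(t)}$. Thus
\begin{equation}\label{E:mgf}
\sup_{y\in\mathbb R}\bigl|\e^{K_A(t+\ii y)}-\e^{K_B(t+\ii y)}\bigr|\le C\kappa\,\e^{K_A(t)} .
\end{equation}

Put $N=\kappa^{-2/3}$. Let $G$ be the convolution of the indicator of $[\max\{0,\bar Y-N\sigma\},\,\bar Y+N\sigma]$ with the uniform density on $[0,\sigma/N]$. Then $0\le G\le\mathbf 1_{(0,\infty)}$. By the third standard fact and Chebyshev's inequality, $\PR_t(Y>0,\ G(Y)<1)\le CN^{-1/2}$. So the expectation of $G(Y)$ for the form $A$ is at least $P_A(q)-CN^{-1/2}\e^{-I}$.

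By Plancherel's theorem and Cauchy--Schwarz, $G$ is the Fourier transform of a measure of total variation at most $2N$. The same holds for $\e^{-tx}G(x)=\e^{-t|x|}G(x)$, since $\e^{-t|x|}$ is a characteristic function. By \eqref{E:mgf}, the expectations of $G(Y)$ for $A$ and for $B$ differ by at most $CN\kappa\,\e^{-I}$. Hence $P_B(q)\ge P_A(q)-C\kappa^{1/3}\e^{-I}$, and (a) completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{T:main}: upper bounds}

\noindent Assume \eqref{E:match} and $P_A(q)>\e^{-u}$. Since $\tr f(A)^2=\tr f(B)^2$, we may suppose that neither form is zero. Take $t$ and $I$ from Lemma \ref{L:tail}, so that $I\le u$. If $t=0$, part (b) of that lemma applies with $\kappa=\exp(-k/\log^4k)$, which is more than enough. So let $t>0$.

\emph{The case $0<\theta<1/2$.} Fix $\theta'\in(\theta,1/2)$ and take $\eps=1/(R\log^{12}k)$, so that $H=k/(R\log^6k)$. By \eqref{E:counts}, no $tf(a_i)$ exceeds $1-k^{-2}$, and at most $16\eps u=O(H/\log^5k)$ of them exceed $1-\eps$. Lemma \ref{L:cgf} with $s=t$, followed by Lemma \ref{L:tail}(b), gives
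\begin{equation}\label{E:upper}
\log\frac{P_A(q)}{P_B(q)}\le\e^{-cH}=\exp\bigl(-k^{1-2\theta'-o(1)}\bigr).
\end{equation}
Let $\theta'\downarrow\theta$.

\emph{The case $1/2<\theta<1$.} Fix $\theta'\in(\theta,1)$ and take $\eps=Rk^{-2}\log^{10}k$, so that $H=\log^5k$ and $\eps\to0$. If $t\le(1-\eps)t_A$, then no $tf(a_i)$ exceeds $1-\eps$. The same two lemmas then give $P_B(q)\ge(1-o(1))P_A(q)$.

Otherwise put $t_1=(1-\eps)t_A<t$. Lemma \ref{L:cgf} applies to every $s\in(0,t_1]$, so $t_1<t_B$ and $|K_A-K_B|=o(1)$ on $[0,t_1]$. Integrating $(K(s)/s)'=I(s)/s^2$ over $[t_1/2,t_1]$ for both forms gives
\[
I_B(t_1/2)\le K_B(t_1)-2K_B(t_1/2)\le I_A(t_1)+o(1)\le u+1 .
\]
We may therefore use Lemma \ref{L:cgf} with the roles of $A$ and $B$ exchanged and with $t_1/2$ in place of $t$. If $t_A\le(1-\eps)t_B$, the choice $s=t_A$ would be allowed and would give $t_A<t_A$. Hence $t_B<t_A/(1-\eps)=t_1/(1-\eps)^2$. In particular $f(B)$ has a positive eigenvalue, and $P_B(q)>0$.

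The function $\phi(s)=sq/2-K_B(s)$ is concave, vanishes at zero, and is at most $I+1$ on $[0,t_1]$. For $t_1<s<t_B$, concavity gives $\phi(s)\le(s/t_1)\phi(t_1)$. Thus $\sup\phi\le(1-\eps)^{-2}(I+1)$. Applying Lemma \ref{L:tail}(a) to both forms, we conclude that
\[
\log\frac{P_A(q)}{P_B(q)}\le C\eps u+C\log k=k^{2\theta'-1+o(1)} .
\]
Let $\theta'\downarrow\theta$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{T:other}}

\noindent (a) If all equally spaced differences of $f$ of order $k+1$ vanished, then $f$ would agree with one polynomial of degree at most $k$ on every fine dyadic grid, and hence everywhere. So there are points $x+js\in[-1,1]$, $0\le j\le k+1$, with
\[
\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}f(x+js)\ne0 .
\]
Give $x+js$ multiplicity $\binom{k+1}{j}$. Put the even $j$ in one list and the odd $j$ in the other, and append $\pm1$ to both. With zero means, the lists have the same data of order $k$. Name them so that $\sum_if(a_i)>\sum_if(b_i)$. Repeat each $N$ times, and take $q$ halfway between the means of the two forms. By the law of large numbers, $P_A(q)\to1$ and $P_B(q)\to0$ as $N\to\infty$.

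(b) Lemmas \ref{L:cgf} and \ref{L:tail} hold in this setting for every $\theta'\in(0,1/2)$, and therefore so does \eqref{E:upper}. Let $\theta'\downarrow0$. \qed

\end{document}
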